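\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\let\eps\varepsilon
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A Keller--Osserman criterion for tracking on moving targets\\ in one-dimensional nonlinear diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
We consider the equation $u_t+\mathcal Ly+f(y)=0$, $y=\varphi(u)$, on a bounded interval. The operator $\mathcal L$ is uniformly elliptic, with smooth coefficients depending on space and time and a nonnegative zero-order term. The functions $\varphi$ and $f$ are nondecreasing, locally Lipschitz and zero at the origin, and $\varphi$ grows at least linearly. This includes semilinear heat equations with absorption, the porous medium equation and the two-phase Stefan problem. Let an interior point move along a H\"older curve of exponent larger than $1/2$. We prove that one Dirichlet control can make $y$ follow, at this point, every continuous signal compatible with the initial datum, with arbitrarily small uniform error, if and only if the Keller--Osserman integrals of $f$ diverge at $+\infty$ and at $-\infty$. The same criterion holds for two controls and two disjoint curves. No smallness of the data or of the signals is required. The main step is the construction of fast controls that bring the state on one side of a point close to a prescribed constant, with arbitrarily small overshoot at that point.

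\medskip
\noindent\textbf{Key words:} Keller--Osserman condition, porous medium equation, semilinear heat equation, Stefan problem, tracking controllability

\noindent\textbf{AMS subject classification:} 35K58, 35K65, 80A22, 93B05, 93C20.

\noindent\textbf{Abbreviated title:} Tracking for nonlinear diffusion equations

\section{Introduction}

Let $L,T>0$. This paper deals with the nonlinear systems
\begin{equation}\label{sys1}
\begin{cases}
u_t-a(t,x)\partial_{xx}y+b(t,x)\partial_xy+c(t,x)y+f(y)=0,\quad y=\varphi(u)&\mbox{in }(0,T)\times(0,L),\\
y(\cdot,0)=0,\quad y(\cdot,L)=v&\mbox{on }(0,T),\\
u(0,\cdot)=u_0&\mbox{on }(0,L),
\end{cases}
\end{equation}
and
\begin{equation}\label{sys2}
\begin{cases}
u_t-a(t,x)\partial_{xx}y+b(t,x)\partial_xy+c(t,x)y+f(y)=0,\quad y=\varphi(u)&\mbox{in }(0,T)\times(0,L),\\
y(\cdot,0)=v_0,\quad y(\cdot,L)=v_L&\mbox{on }(0,T),\\
u(0,\cdot)=u_0&\mbox{on }(0,L),
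\end{cases}
\end{equation}
in which $v$, $v_0$ and $v_L$ are controls of arbitrary sign. Throughout, we assume that:
\begin{itemize}
\item[(H1)] $a,b,c\in C^\infty([0,T]\times[0,L])$, with $a\geq a_0>0$ and $c\geq0$;
\item[(H2)] $\varphi,f:\mathbb R\to\mathbb R$ are nondecreasing and locally Lipschitz, and $\varphi(0)=f(0)=0$;
\item[(H3)] $|s|\leq C(1+|\varphi(s)|)$ for some $C>0$ and all $s\in\mathbb R$.
\end{itemize}
One may think of $y$ as a temperature, of $u$ as an enthalpy and of $f$ as an absorption. The derivative of $\varphi$ may vanish, even on intervals. The choice $\varphi(u)=u$ gives semilinear heat equations, $\varphi(u)=|u|^{m-1}u$ with $m>1$ gives the porous medium equation, and a function $\varphi$ with a flat part gives the two-phase Stefan problem.

Given a moving point $h(t)\in(0,L)$ and a signal $w$, we look for a control such that $y(t,h(t))$ stays close to $w(t)$ during the whole interval $[0,T]$. We show that the answer depends only on the growth of $f$. With $F(s)=\int_0^sf$, the relevant condition is
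\begin{equation}\label{KO}
\int_0^{\infty}\frac{ds}{\sqrt{1+F(s)}}=\infty
\qquad\mbox{and}\qquad
\int_0^{\infty}\frac{ds}{\sqrt{1+F(-s)}}=\infty .
\end{equation}
These are the integrals of Keller \cite{Keller} and Osserman \cite{Osserman}.

Our main result is Theorem \ref{tm:one}. Let $u_0$ be bounded, with $\varphi(u_0)\in H^1(0,L)$ vanishing at $x=0$, and let $h$ be H\"older continuous with exponent larger than $1/2$. If \eqref{KO} holds, then for every $\eps>0$ and every continuous $w$ with $w(0)=y(0,h(0))$, some control in \eqref{sys1} gives
\[
|y(t,h(t))-w(t)|<\eps\qquad\forall t\in[0,T].
\]
If \eqref{KO} fails, the attainable signals are not even dense in $L^2(0,T)$. Theorem \ref{tm:two} gives the same criterion for \eqref{sys2} and two disjoint curves. In particular, the porous medium equation and the two-phase Stefan problem have this tracking property, and the heat equation with absorption $f(s)=s\log^p(2+|s|)$, $p\geq0$, has it exactly when $p\leq2$.

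The starting point of this work is the paper of Apraiz, B\'arcena-Petisco and Mu\~noz-Matute \cite{ABM}. They proved that, for linear equations with analytic coefficients, one control tracks one analytic curve and two controls track two, approximately in $L^2(0,T)$. Their proof combines duality, Holmgren's theorem and a change of variables. Theorems \ref{tm:one} and \ref{tm:two} contain these positive results (see Section \ref{sec:ex}). For linear tracking of boundary outputs, we refer to \cite{LMR} and \cite{BZ}, and for exact tracking for linear Grushin-type equations, to \cite{Grushin}.

The nonlinear tracking results that we know of use the flatness approach: see \cite{LR} for quasilinear equations, \cite{DPRM} for a one-phase Stefan problem and \cite{SMJ} for semilinear equations. There the equation is solved in the $x$ direction from Gevrey data, and convergence is obtained under conditions that link the signal, the nonlinearity and the length of the interval. To our knowledge, no criterion for the tracking of arbitrary signals was available for a superlinear absorption or a degenerate nonlinear diffusion.

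Much more is known about the control of the final state. Fern\'andez-Cara and Zuazua \cite{FCZ} proved global controllability of semilinear heat equations for growth $o(|s|\log^{3/2}|s|)$, and gave counterexamples with growth $|s|\log^p|s|$, $p>2$. For null controllability, the preprints \cite{Beyond,Critical} go beyond the exponent $3/2$ and reach $p=2$ for the model nonlinearity. L\"u and Wang \cite{LW} treat a cubic source in one dimension. Results of this type do not give tracking, because a fast control produces very large intermediate states, while we must keep the state in a thin tube at all times. The obstruction that appears when \eqref{KO} fails, namely an interior bound independent of the control, is classical \cite{Keller,Osserman,FCZ}. Our contribution is the sufficiency of \eqref{KO}.

Let us describe the proof. To bring the state to a constant $k$ on the right of a point $x_*$, we first heat or cool until $y(t,x_*)=k$. We then remove the excess with $N$ pulses, whose heights solve a finite-dimensional optimization problem. The optimality conditions force a part of the excess to survive until the final time, and this part separates $x_*$ from the pulses. If the optimal pulses missed the target, they would leave $N$ adjacent regions of alternating sign. Travelling waves bound the growth of the amplitude from one region to the next, while most regions are narrow and decay quickly. Under \eqref{KO}, these two facts are incompatible for large $N$. Tracking follows by repeating the operation at points that move with the target.

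Some of these ideas have precedents. Following sign components backwards in time goes back to Nickel \cite{Nickel} and Matano \cite{Matano}, and our count of alternations at an optimum is modelled on Chebyshev approximation. The closest work in method is \cite{LW}, where finitely many bumps in an extended initial datum create prescribed nodal intervals, and comparison is used on the first of them. A balance between growth $e^{CN}$ and decay $e^{-N^2t/C}$ underlies the method of Lebeau and Robbiano \cite{LeRo}, and it is combined with total positivity for linear equations in \cite{Zhu}. We do not use the theorems of these papers.

Section \ref{sec:prel} contains the definitions and three consequences of the maximum principle. Section \ref{sec:fixed} constructs the transitions at a fixed point, and Section \ref{sec:moving} proves the criterion for moving targets. Examples are given in Section \ref{sec:ex} and open problems in Section \ref{sec:op}. Well-posedness is discussed in the Appendix.

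\section{Preliminaries and notation}\label{sec:prel}

We use the following notation and conventions:
\begin{itemize}
\item $\mathcal Ly=-a\partial_{xx}y+b\partial_xy+cy$, $\mathcal L^*p=-\partial_{xx}(ap)-\partial_x(bp)+cp$ and $s_+=\max\{s,0\}$.
\item $\mathcal V$ is the space of Lipschitz functions of time whose derivative has bounded variation, with norm $\|v\|_{W^{1,\infty}}+\operatorname{Var}(v')$. Controls belong to $\mathcal V$ and agree at the initial time with the boundary values of the state.
\item Initial data satisfy $u_0\in L^\infty(0,L)$ and $y_0:=\varphi(u_0)\in H^1(0,L)$, with $y_0(0)=0$ in the case of \eqref{sys1}.
\item A solution of \eqref{sys1} or \eqref{sys2} is a bounded $u$ such that $y=\varphi(u)\in L^2(0,T;H^1(0,L))$ has the prescribed traces, the equation holds in distributions, and $u(0)=u_0$ in $H^{-1}(0,L)$.
\item A \emph{target curve} is a function $h\in C^\alpha([0,T];(0,L))$ with $1/2<\alpha\leq1$.
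\end{itemize}

\begin{definition}
Let $h_1<\dots<h_d$ be target curves, and fix $u_0$. System \eqref{sys1} or \eqref{sys2} is \emph{uniformly approximately controllable on} $(h_1,\dots,h_d)$ if, for all $\eps>0$ and all $w_i\in C([0,T])$ with $w_i(0)=y_0(h_i(0))$, there are controls such that
\[
\|y(\cdot,h_i(\cdot))-w_i\|_{L^\infty(0,T)}<\eps,\qquad i=1,\dots,d.
\]
It is \emph{approximately controllable in $L^2$} on these curves if the same holds with the $L^2(0,T)$ norm, for all $w_i\in L^2(0,T)$.
\end{definition}

By density, the first property implies the second.

\subsection{The regularized equation}

Approximating $\varphi'$ and $f'$ by smooth positive functions, with an error at most $1/n$ in $L^1(\mathbb R)$, we obtain smooth functions $\varphi_n$ and $f_n$ that vanish at $0$, have positive derivatives, and are within $1/n$ of $\varphi$ and $f$ on $\mathbb R$. We choose them locally Lipschitz uniformly in $n$. Put $\beta_n=\varphi_n^{-1}$ and $F_n(s)=\int_0^sf_n$. With constants independent of $n$,
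\begin{equation}\label{struct}
|\beta_n(s)|\leq C(1+|s|),\qquad F_n(s)\leq F(s)+|s|,\qquad
\beta_n'\geq C_R^{-1}\ \mbox{ and }\ |f_n|\leq C_R\ \mbox{ on }[-R,R].
\end{equation}
The regularized equation is
\begin{equation}\label{reg}
\partial_t\beta_n(y)+\mathcal Ly+f_n(y)=0.
\end{equation}
It is uniformly parabolic on bounded solutions, and the comparison principle holds in regions bounded by two continuous graphs $x=\rho(t)$. Nonnegative constants are supersolutions and nonpositive constants are subsolutions. We call a constant \emph{uniform} if it depends neither on $n$ nor on the starting time. The following facts are proved in the Appendix.

\begin{proposition}\label{prop:wp}
\begin{enumerate}
\item Given a datum in $H^1(0,L)$ at a time $t_0$ and compatible boundary data in $\mathcal V$, equation \eqref{reg} has a unique solution. It is bounded by the supremum norm of the data. For $t>t_0$ it is smooth in the interior, and up to the boundary if the boundary data are smooth. Moreover,
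\begin{equation}\label{energy}
\|y(t)\|_{H^1(0,L)}\leq C,\qquad \|y(t)-y(t')\|_{L^\infty(0,L)}\leq C|t-t'|^{1/4},
\end{equation}
where $C$ is uniform and depends only on bounds for the norms of the data.
\item Systems \eqref{sys1} and \eqref{sys2} have a unique solution, and $y$ is continuous. There are data $y_{0,n}\to y_0$ in $C([0,L])$, bounded in $H^1$ and with the same boundary values as $y_0$, with the following property. If a sequence of controls is bounded in $\mathcal V$ and converges uniformly, then the corresponding solutions of \eqref{reg} starting from $y_{0,n}$ converge uniformly to the solution $y$ associated with the limit controls.
\end{enumerate}
\end{proposition}

\emph{In the rest of this section and in Section \ref{sec:fixed}, all solutions are solutions of \eqref{reg}, we omit the index $n$, and all constants are uniform.} The hypotheses are invariant under the reflection $x\mapsto L-x$. They are also invariant under $y\mapsto-y$, which replaces $\beta(s)$, $f(s)$ and $F(s)$ by $-\beta(-s)$, $-f(-s)$ and $F(-s)$.

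We write $S[g]$ for the solution with initial datum $g$ and constant boundary values $g(0)$ and $g(L)$. By \eqref{energy}, it stays as close to $g$ as we wish during a short uniform time, which depends on a bound for $\|g\|_{H^1}$.

\subsection{Three consequences of the maximum principle}

\begin{lemma}[Short-time locality]\label{lm:local}
Given $R,r,\eps>0$, there is $\Delta>0$ with the following property. Let $J=[x_0-r,x_0+r]\subset[0,L]$, $|k|\leq R$ and $t_0\leq t_1\leq t_0+\Delta$. If a solution satisfies $|y|\leq R$ on $[t_0,t_1]\times J$ and $|y(t_0,\cdot)-k|\leq\eps$ on $J$, then $|y(t,x)-k|\leq2\eps$ for $t\in[t_0,t_1]$ and $|x-x_0|\leq r/2$.
\end{lemma}

\begin{proof}
Let $g(x)=k+\eps+2R(2|x-x_0|/r-1)_+$, and choose $\Delta$ so that $|S[g]-g|\leq\eps$ during a time $\Delta$. Then $S[g]\geq R$ at the ends of $J$, so $y\leq S[g]$ on $[t_0,t_1]\times J$. The lower bound is symmetric.
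\end{proof}

A \emph{path} is the graph of a continuous function $\rho:[s,t]\to[0,L]$. It starts at $(s,\rho(s))$ and ends at $(t,\rho(t))$. The next lemma is a form of the classical argument of \cite{Nickel,Matano}.

\begin{lemma}[Paths]\label{lm:path}
Let $z$ be continuous on $Q=[t_0,t_1]\times[0,L]$. Suppose that in $(t_0,t_1]\times(0,L)$ it is of class $C^{1,2}$ and satisfies $z_t-Az_{xx}+Bz_x+qz\leq0$, with $A>0$ and $q$ bounded. If $0<x_1<L$ and $z(t_1,x_1)>0$, then a path contained in $\{z>0\}$ starts on the parabolic boundary of $Q$ and ends at $(t_1,x_1)$.
\end{lemma}

\begin{proof}
After multiplying by an exponential in $t$, we may assume $q>0$. Let $\Sigma$ be the set of starting points of the paths in $\{z>0\}$ that end at $(t_1,x_1)$, and let $(t,x)$ maximize $z$ on $\overline\Sigma$. Then $z>0$ on a rectangular neighbourhood $U$ of $(t,x)$ in $Q$. Every point of $U$ that is strictly earlier than some point of $\Sigma\cap U$ belongs to $\Sigma$. Hence, if $(t,x)$ lies on the parabolic boundary, $\Sigma$ meets that boundary. Otherwise $\Sigma$ contains the part of $U$ below time $t$. Then $z_t\geq0$, $z_x=0$ and $z_{xx}\leq0$ at $(t,x)$, contradicting the inequality.
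\end{proof}

The lemma applies to $z=y-Y$ if $Y$ is a supersolution that is smooth on $Q$, and to $z=Y-y$ if $Y$ is a smooth subsolution. We will take for $Y$ a constant, or a function $S[g]$ away from its initial time.

Condition \eqref{KO} enters through the following observation. For every $\gamma\geq1$,
\begin{equation}\label{div}
\int_1^\infty\frac{ds}{\gamma s+\sqrt{F(\pm s)}}=\infty,
\end{equation}
and the divergence is uniform in $n$. By \eqref{struct}, it is enough to check this for the original $F$. The integral over $[2^{i-1},2^i]$ is at least $\frac14\min\{\gamma^{-1},d_i\}$, where $d_i=2^i/\sqrt{1+F(\pm2^i)}$, and $\sum d_i=\infty$ by \eqref{KO}.

\begin{lemma}[Travelling waves]\label{lm:wave}
Assume \eqref{KO}, and let $m\geq1$.
\begin{enumerate}
\item For every $\gamma\geq1$ there is a continuous nondecreasing $\Psi:\mathbb R\to\mathbb R$, equal to $-m$ on $(-\infty,0]$, such that $\Psi(x+\gamma t-\xi)$ is a subsolution for every $\xi\in\mathbb R$, and
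\begin{equation}\label{wave}
\Psi(\Lambda)\geq m,\qquad
\int_m^{\Psi(\Lambda)}\frac{ds}{\gamma s+\sqrt{F(s)}}\leq C\Lambda
\qquad\forall\Lambda\geq2/\gamma .
\end{equation}
Here $C$ is independent of $m$, $\gamma$ and $\Lambda$.
\item Given $\Delta>0$ and $\delta\in(0,L)$, there is $M\geq m$ such that, if $y\geq-m$ and $y(\cdot,L)\geq M$ during a time interval of length $\Delta$, then $y\geq m$ on $[\delta,L]$ at some time of that interval.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\kappa\geq1$ with $a_0\kappa\geq1+\|b\|_\infty+\|c\|_\infty$ and, for $s\geq-m$, set
\[
P(s)=\kappa\Big(\gamma\big(\beta(s)-\beta(-m)+s+2m\big)+\sqrt{1+2F(s_+)}\Big).
\]
Solve $\Psi'=P(\Psi)$ with $\Psi(0)=-m$. We have $P\geq\gamma m$, and $P(s)\leq C(\gamma s+\sqrt{F(s)})$ for $s\geq m$. By \eqref{div}, $\Psi$ exists on $[0,\infty)$ and satisfies \eqref{wave}. Since $P(s)\geq s_+$ and $P(s)\geq\sqrt{1+2F(s_+)}$,
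\[
a_0P'(s)P(s)\geq\big(\gamma\beta'(s)+\|b\|_\infty\big)P(s)+\|c\|_\infty s_++f(s_+).
\]
As $\Psi''=P'(\Psi)P(\Psi)$, this gives the subsolution inequality where $\Psi>-m$. The constant $-m$ is a subsolution and the corner at the origin is convex, which proves the first part.

For the second part, let the time interval be $[t_0,t_0+\Delta]$, and take $\gamma=\max\{1,2/\delta,L/\Delta\}$. By \eqref{div} and \eqref{wave}, $\Psi(L)$ has a uniform upper bound $M$. Comparison gives $y\geq\Psi(x+\gamma(t-t_0)-L)$ up to the time $t_0+L/\gamma$. At that time $y\geq\Psi(x)\geq m$ for $x\geq\delta$.
\end{proof}

\section{Transitions without overshoot at a fixed point}\label{sec:fixed}

In this section we move the state on $[x_*,L]$ to a constant, while keeping $y(t,x_*)$ essentially between its initial and final values. The first lemma says that a solution cannot sustain too many regions of alternating sign when the first of them is bounded. No bound is assumed on the other regions.

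\begin{lemma}[Alternating regions]\label{lm:train}
Assume \eqref{KO}. Given $\eps,\delta,\tau\in(0,1]$ and $R\geq1$, there is $N_0$ with the following property. Let $y$ be a solution on a time interval of length $\tau$, let $|k|\leq R/2$, and let $\delta\leq\rho_0<\rho_1<\dots<\rho_N<L$ be continuous functions on that interval. Suppose that, at all times:
\begin{itemize}
\item[(A)] $(-1)^j\big(y(t,\rho_j(t))-k\big)\geq\eps$ for $0\leq j\leq N$;
\item[(B)] $y(t,x)\leq R$ for $0\leq x\leq\rho_1(t)$;
\item[(C)] if $1\leq j\leq N-1$, $\rho_j(t)<x<x'<\rho_{j+1}(t)$ and $(-1)^jy(t,x')>R$, then $(-1)^jy(t,x)\geq-R$.
\end{itemize}
Then $N<N_0$.
\end{lemma}

\begin{proof}
Let the time interval be $[0,\tau]$ and suppose that $N$ is large. The constants below may depend on $\eps,\delta,\tau,R$, but not on $N$ or $y$. Put $\Delta=\tau/(4N)$. For $1\leq j\leq N-1$, define
\[
G_j(t)=[\rho_{j-1}(t),\rho_{j+1}(t)],\qquad \ell_j(t)=|G_j(t)|,\qquad
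M_j(t)=\max\Big\{R,\ \max_{x\in G_j(t)}(-1)^jy(t,x)\Big\}.
\]
Set also $M_0=R$ and $\rho_{-1}=0$. By (A), $(-1)^jy<R$ at the ends of $G_j(t)$, so $M_j$ is nonincreasing. We measure amplitudes with
\[
H_j(A)=\int_R^A\frac{ds}{Ns+\sqrt{F((-1)^js)}},\qquad A>0.
\]
This function depends only on the parity of $j$. It is increasing and unbounded above, and $H_j(2A)-H_j(A)\leq1/N$.

\medskip
\textbf{Step 1. Growth from one region to the next.}
Let $\gamma=(L+2)/\Delta$ and $\theta=2/\gamma$. For large $N$ we have $\theta\leq\delta$. Define
\[
X_i(t)=\max_{t\leq s\leq t+\Delta}\big(\rho_i(s)+\gamma s\big),\qquad \Lambda_j(t)=X_{j+1}(t)-X_{j-1}(t).
\]
The $X_i$ increase with $i$ and $X_N-X_0\leq L$, so $\sum_j\Lambda_j(t)\leq2L$. We claim that
\begin{equation}\label{hop}
H_j\big(M_j(t+\Delta)\big)\leq H_j\big(M_{j-1}(t)\big)+C\big(\Lambda_j(t)+N^{-1}\big).
\end{equation}
In this step and the next, we replace $(y,k)$ by $(-1)^j(y,k)$, so that $y>k$ on $\rho_j$. Let $\Psi$ be the wave of Lemma \ref{lm:wave} with $m=M_{j-1}(t)$, and put
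\[
Y(s,x)=\Psi\big(x+\gamma s-X_{j-1}(t)+\theta\big),\qquad \mu=\Psi\big(\Lambda_j(t)+\theta\big)\geq m.
\]
Since $\gamma\leq CN$, by \eqref{wave} it suffices to show that $M_j(t+\Delta)\leq\mu$.

Suppose the contrary. Lemma \ref{lm:path} gives a path $\rho$ in $\{y>\mu\}$ that ends in $G_j(t+\Delta)$. It cannot meet $\rho_{j\pm1}$, so it is defined on all of $[t,t+\Delta]$ and stays between these two curves. Thus $Y\leq\mu<y$ on $\rho$. Moreover, $y\geq-m$ between $\rho_{j-2}$ and $\rho$. On the left of $\rho_j$ this follows from the definition of $M_{j-1}$, or from (B) if $j=1$. On the right of $\rho_j$ it follows from (C).

Since $\gamma\Delta\geq L+\theta$, we have $Y(t,\cdot)=-m<k$. At a time $t''$ where the maximum defining $X_{j-1}(t)$ is attained, $Y(t'',\rho_{j-1}(t''))=\Psi(\theta)>k$. Let $t'\leq t''$ be the first time at which $Y(t',\rho_{j-1}(t'))=k$.

We check that $Y\leq y$ on $\rho_{j-2}$ during $[t,t']$. If $j\geq2$, then $Y\leq k<y$ there, because $Y$ is nondecreasing in $x$. If $j=1$, then $\gamma s-X_0(t)+\theta\leq\theta-\rho_0(t'')\leq0$, so $Y(s,0)=-m\leq y(s,0)$.

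Comparison between $\rho_{j-2}$ and $\rho$ now gives $y(t',\rho_{j-1}(t'))\geq k$. This contradicts (A) and proves \eqref{hop}.

\medskip
\textbf{Step 2. Decay of a narrow region.}
We claim that there is $\eta>0$, independent of $N$, such that
\begin{equation}\label{decay}
\frac1\Delta\int_t^{t+\Delta}\ell_j\,ds\leq\frac{64L}N
\quad\Longrightarrow\quad
H_j\big(M_j(t+\Delta)\big)\leq H_j\big(M_j(t)\big)-2\eta .
\end{equation}
Under this hypothesis, the set $\mathcal N=\{s\in[t,t+\Delta]:\ell_j(s)\leq128L/N\}$ has measure at least $\Delta/2$. Let $\zeta=(y-k)_+$ on $G_j(s)$, and let
\[
E(s)=\int_{G_j(s)}\int_k^{k+\zeta}(\sigma-k)\beta'(\sigma)\,d\sigma\,dx .
\]
The function $\zeta$ vanishes near the curves $\rho_{j\pm1}$, so their motion does not contribute to $E'$. Also, $cy+f(y)\geq-C$ where $\zeta>0$. Multiplying the equation by $\zeta$ gives
\begin{equation}\label{Eineq}
E'\leq-\frac{a_0}2\int_{G_j}\zeta_x^2\,dx+C\int_{G_j}(\zeta^2+\zeta)\,dx .
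\end{equation}

For $\mu\geq2R$, let $I_\mu$ be the interval of times in $[t,t+\Delta]$ at which $\mu/2<M_j\leq\mu$. There we have $\mu/4\leq\max\zeta\leq2\mu$. We use \eqref{struct} and the inequality $\int\zeta_x^2\geq(\max\zeta)^2/\ell_j$ to obtain
\[
0\leq E\leq C\ell_j\mu^2,\qquad E'\leq-C^{-1}\mu^2/\ell_j+C\mu^2\qquad\mbox{on }I_\mu .
\]
Integrate from a time of $I_\mu\cap\mathcal N$, and let this time tend to the infimum of that set. Since $\Delta\leq1/N$, we find
\begin{equation}\label{narrow}
|I_\mu\cap\mathcal N|\leq CN^{-2}.
\end{equation}
The same argument, with $\max\zeta\geq\eps$, bounds the measure of $\mathcal N\cap\{M_j<2R\}$ by $CN^{-2}$.

The absorption gives a second bound. For $s'\in I_\mu$, the function of time defined by $\beta(Y(s))=\beta(\mu)-f(\mu/2)(s-s')$ is a supersolution as long as $Y\geq\mu/2$. Comparison in $G_j$ yields $|I_\mu|\leq C\mu/f(\mu/2)$. On $[\mu/4,\mu/2]$ we have $F\leq\mu f(\mu/2)$. Together with \eqref{narrow}, this gives
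\[
|I_\mu\cap\mathcal N|\leq C\min\Big\{\frac1N,\sqrt{\frac{\mu}{f(\mu/2)}}\Big\}^2
\leq\frac CN\big(H_j(\mu/2)-H_j(\mu/4)\big).
\]
We sum over the values $\mu=2^{-i}M_j(t)$, $i\geq0$, with $\mu\geq\max\{2R,M_j(t+\Delta)\}$, and obtain
\[
\frac{\tau}{8N}\leq|\mathcal N|\leq\frac CN\Big(H_j\big(M_j(t)\big)-H_j\big(M_j(t+\Delta)\big)\Big)+\frac C{N^2}.
\]
This proves \eqref{decay} for large $N$.

\medskip
\textbf{Step 3. Choice of the times.}
For $0\leq t\leq\tau-2\Delta$, put
\[
D_j(t)=\Lambda_j(t)+\frac1\Delta\int_{t+\Delta}^{t+2\Delta}\ell_j\,ds,
\qquad\mbox{so that}\qquad\sum_{j=1}^{N-1}D_j(t)\leq4L .
\]
Let $t_j=s+2(j-1)\Delta$, with $s\in[0,\tau/2]$. The integral in $s$ of $\sum_jD_j(t_j)$ is at most $4L\tau$. We may therefore fix $s$ so that $\sum_jD_j(t_j)\leq8L$. Call $j$ \emph{good} if $D_j(t_j)\leq64L/N$, and \emph{bad} otherwise. At most $N/8$ indices are bad.

Set $m_j=M_j(t_{j+1})\geq R$, so that $m_0=R$. We apply \eqref{hop} at the time $t_j$ and, for good $j$, \eqref{decay} at the time $t_j+\Delta$. For large $N$ this gives
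\begin{align}
H_j(m_j)&\leq H_j(m_{j-1})+C\big(D_j(t_j)+N^{-1}\big)&&\mbox{for all }j,\label{allj}\\
H_j(m_j)&\leq H_j(m_{j-1})-\eta&&\mbox{for good }j.\label{goodj}
\end{align}

\textbf{Step 4. Conclusion.}
If $f$ is odd, all the $H_j$ coincide and we can simply add these inequalities. In general we use a scale adapted to both signs:
\[
A_0=R/2,\qquad A_{i}=\max_{q\in\{0,1\}}H_q^{-1}\big(H_q(A_{i-1})+\eta\big)\quad(i\geq1).
\]
Thus $H_q(A_i)-H_q(A_{i-1})\geq\eta$ for both parities $q$, with equality for at least one. Let $i_j\geq1$ be the least index with $m_j\leq A_{i_j}$. For large $N$ we have $i_0=1$. By \eqref{allj},
\[
i_j\leq i_{j-1}+1+C\eta^{-1}\big(D_j(t_j)+N^{-1}\big).
\]
By \eqref{goodj}, $i_j\leq i_{j-1}$ when $j$ is good. If $j$ and $j+1$ are both good, one of them has a parity that gives equality at the level $i_{j-1}$, and \eqref{goodj} yields $i_{j+1}\leq i_{j-1}-1$. At least $3N/8-1$ of the pairs $(1,2),(3,4),\dots$ consist of good indices. Hence
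\[
1\leq i_{N-1}\leq1+\frac N8+C-\Big(\frac{3N}8-1\Big),
\]
which bounds $N$.
\end{proof}

In the next two statements, the solution starts from a state $g$ at a time $t_0\leq T-\tau_0$, its left boundary value is kept equal to $g(0)$, and $v$ is its right boundary value. We translate time so that $t_0=0$.

\begin{lemma}[Removing an excess]\label{lm:cancel}
Assume \eqref{KO}. Given $R_0,\delta,\eps,\tau_0>0$, there is $C$ with the following property. Let $\|g\|_{H^1}\leq R_0$, $x_*\in[\delta,L)$ and $k=g(x_*)$, and suppose that $g\geq k-\eps/4$ on $[x_*,L]$. Then there are $\tau\in(0,\tau_0]$ and a control with $\|v\|_{\mathcal V}\leq C$ such that
\begin{align}
|y(t,x_*)-k|&\leq\eps\qquad\forall t\in[0,\tau],\label{line}\\
|y(\tau,x)-k|&\leq\eps\qquad\forall x\in[x_*,L].\label{final}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $\eps,\delta,\tau_0\leq1$.

\medskip
\textbf{Step 1. The family of controls.}
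Consider the four solutions
\[
K^\pm=S[k\pm3\eps/4],\qquad Y^+=S[\max\{g,k+\eps/4\}],\qquad Y^-=S[\min\{g,k-\eps/4\}].
\]
Fix a uniform $\tau\leq\tau_0$ such that, on $[0,\tau]$, each of them differs from its initial datum by less than $\eps/4$. Then
\begin{equation}\label{order}
\begin{gathered}
\eps/2<\pm(K^\pm-k)<\eps\quad\mbox{and}\quad Y^-<k<Y^+\quad\mbox{everywhere},\\
Y^+<K^+\ \mbox{ for }x=x_*,\qquad Y^->K^-\ \mbox{ for }x\geq x_*.
\end{gathered}
\end{equation}
Take a uniform $R\geq\max\{2|k|+2,\max Y^+\}$. Let $N=N_0$ be given by Lemma \ref{lm:train} for the parameters $(\eps/2,\delta,\tau/2,R)$.

Divide $(\tau/4,\tau/2)$ into consecutive open intervals $I_1,\dots,I_N$ of equal length. Let $\chi_j$ be a smooth function with values in $[0,1]$, positive exactly on $I_j$ and equal to $1$ on its middle third. Let $v^0$ pass smoothly and monotonically from $g(L)$ to $k$ during $[0,\tau/4]$, following a fixed profile, and equal $k$ afterwards. We use the controls
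\[
v=v^0+\sum_{j=1}^NV_j\chi_j,\qquad V\in\mathbb R^N,
\]
and call $V_j\chi_j$ the $j$-th pulse. By comparison, $Y^-\leq y\leq Y^+$ for $t\leq\tau/4$ and on $x=0$. If $V=0$, this holds everywhere.

\medskip
\textbf{Step 2. Points connected to the pulses.}
We work in $[\tau/4,\tau]\times[0,L]$. A point is \emph{hot} if $y>K^+$ there, and \emph{cold} if $y<K^-$. It is \emph{fed} if it is the end of a path that starts on $x=L$ and on which $y-k$ does not vanish. Such a path starts in some $I_j$, and $V_j$ has the sign of $y-k$ on the path.

By Lemma \ref{lm:path}, every hot (respectively, cold) point is the end of a hot (respectively, cold) path that starts on the parabolic boundary. By the same lemma and Step 1, every point where $y>Y^+$ or $y<Y^-$ is fed. We need two more facts.
\begin{itemize}
\item[(i)] \emph{Consider $d$ points at the same time, ordered from left to right, at which $y-k$ alternates in sign. Suppose that the first one is fed and the others are hot or cold. Then they are fed by pulses $j_1<\dots<j_d$. In particular, $d\leq N$.}

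Indeed, paths of opposite signs cannot meet. The hot or cold path of the second point is therefore confined between the path that feeds the first point and the side $x=L$. It must start on that side at a later time, in a pulse of the opposite sign. We then iterate.

\item[(ii)] \emph{If a hot or cold point $(\tau,x)$ with $x>x_*$ is not fed, then it is hot, its hot path is defined on $[\tau/4,\tau]$ with values in $(x_*,L)$, and \eqref{line} holds.}

Indeed, its path does not meet $x=L$. It does not meet $x=x_*$ either, because by \eqref{order} all hot and cold points of that line are fed. So it starts at $t=\tau/4$. At that time there are no cold points in $[x_*,L]$, and hence the path is hot. Now suppose that some point $(t,x_*)$ were fed. The path feeding it would cross our hot path. It would then have positive sign, and by concatenation $(\tau,x)$ would be fed. Thus $Y^-\leq y\leq Y^+$ on the line $x=x_*$, which gives \eqref{line}.
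\end{itemize}

\textbf{Step 3. The optimization problem.}
Let $\Theta$ be a smooth function that vanishes on $(-\infty,0]$, with $\Theta'>0$ on $(0,\infty)$. Define the $C^1$ function
\[
J(V)=\int_0^L\Theta(x-x_*)\Big(\Theta(y-K^+)+\Theta(K^--y)\Big)(\tau,x)\,dx,
\]
and the adjoint state
\[
\begin{cases}
-\beta'(y)p_t+\mathcal L^*p+f'(y)p=0&\mbox{in }(\tau/4,\tau)\times(0,L),\\
p(\cdot,0)=p(\cdot,L)=0&\mbox{on }(\tau/4,\tau),\\
\beta'(y)p=\Theta(x-x_*)\big(\Theta'(y-K^+)-\Theta'(K^--y)\big)&\mbox{at }t=\tau .
\end{cases}
\]
The coefficients are smooth up to the boundary. The final datum is smooth and vanishes near both ends, since $y(\tau,L)=k$. The derivative $z=\partial y/\partial V_j$ solves $\partial_t(\beta'(y)z)+\mathcal Lz+f'(y)z=0$, with boundary values $0$ and $\chi_j$. Integration by parts gives
\begin{equation}\label{grad}
\frac{\partial J}{\partial V_j}=-\int_{I_j}\chi_j(t)a(t,L)\partial_xp(t,L)\,dt .
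\end{equation}

An \emph{alternating sequence} is an increasing sequence of points of $(x_*,L)$ that are alternately hot and cold at time $\tau$, starting with either type. For fixed $V$ their lengths are bounded, because $y(\tau,\cdot)$ is uniformly continuous. Note that $p(\tau,x)$ is positive exactly at the hot points of $(x_*,L)$, and negative exactly at the cold ones. This leads to a third fact.
\begin{itemize}
\item[(iii)] \emph{If $\partial_xp(\cdot,L)$ takes nonzero values of alternating signs at times $s_1<\dots<s_d<\tau$, there is an alternating sequence of length $d$ at whose $i$-th point $y-k$ has the sign of $-\partial_xp(s_i,L)$.}

Indeed, $p(s_i,\cdot)$ has that sign just to the left of $L$. Lemma \ref{lm:path}, with time reversed, joins such a point to the time $\tau$ by a path on which $p\neq0$. We choose each starting point to the right of the preceding path. Consecutive paths cannot meet, so their endpoints are ordered.
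\end{itemize}

\textbf{Step 4. Penalized minimizers satisfy \eqref{line}.}
For $\nu>0$, let $V^\nu$ minimize $J(V)+\nu|V|^2/2$ on $\mathbb R^N$. By \eqref{grad},
\begin{equation}\label{EL}
\nu V^\nu_j=\int_{I_j}\chi_j(t)a(t,L)\partial_xp(t,L)\,dt .
\end{equation}
If $J(V^\nu)=0$, then $p=0$ and $V^\nu=0$, so \eqref{line} follows from Step 1.

Otherwise, take an alternating sequence of maximal length $d\geq1$, and suppose that its first point is fed. By (i), there are pulses $j_1<\dots<j_d$ with the signs of the sequence. By \eqref{EL}, $\partial_xp(\cdot,L)$ takes the same signs at some times $s_i\in I_{j_i}$. By (iii), there is a second alternating sequence of length $d$, with the opposite signs. The first point of one of the two sequences lies to the left of the whole other sequence. Adding it to that sequence gives length $d+1$, a contradiction. Hence the first point is not fed, and (ii) gives \eqref{line}.

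It follows that $V^\nu$ is bounded by a uniform constant independent of $\nu$. Suppose that $V^\nu_1,\dots,V^\nu_{j-1}$ have been bounded. Then $|y|\leq m$ before $I_j$, for a uniform $m>|k|+1$. If $V_j^\nu>0$, we still have $y\geq-m$ during $I_j$. We apply the second part of Lemma \ref{lm:wave} on the middle third of $I_j$. In view of \eqref{line}, it gives $k+V^\nu_j<M$. The case $V_j^\nu<0$ is symmetric.

Letting $\nu\to0$ along a subsequence, we obtain a uniformly bounded $V$ that satisfies \eqref{line} and $\nabla J(V)=0$.

\medskip
\textbf{Step 5. This control satisfies \eqref{final}.}
By \eqref{order}, it suffices to prove that $J(V)=0$. Suppose not, so that $p(\tau,\cdot)\not\equiv0$.

We use two classical theorems on linear parabolic equations with smooth coefficients. A solution with $p=\partial_xp=0$ on $I_j\times\{L\}$ vanishes on $I_j\times(0,L)$ \cite{Mizohata,SS}. A solution of the homogeneous Dirichlet problem that vanishes at one time vanishes at all times \cite{LM}. Together they show that $\partial_xp(\cdot,L)$ is not identically zero on any $I_j$. By \eqref{grad}, it takes both signs on each $I_j$. Thus (iii) gives an alternating sequence of length $N+1$.

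Let $\rho_0,\dots,\rho_N$ be hot or cold paths ending at its points. By (i), the first point is not fed. By (ii), $\rho_0$ is hot and stays in $(x_*,L)$ on $[\tau/4,\tau]$. The cold path $\rho_1$ lies to the right of $\rho_0$ and cannot start at $t=\tau/4$. It therefore starts on $x=L$, and all its points are fed. Since $y(t,L)=k$ for $t\geq\tau/2$, all the paths are defined on $[\tau/2,\tau]$, and there $x_*<\rho_0<\dots<\rho_N<L$.

We check the hypotheses of Lemma \ref{lm:train} on $[\tau/2,\tau]$. Condition (A), with $\eps/2$, follows from \eqref{order}. A point to the left of $\rho_1$ where $y>R\geq Y^+$ would be fed. Together with $\rho_1,\dots,\rho_N$ it would contradict (i), so (B) holds. If (C) failed, the $N+2$ points
\[
\rho_1(t),\dots,\rho_j(t),\ x,\ x',\ \rho_{j+1}(t),\dots,\rho_N(t)
\]
would contradict (i). Lemma \ref{lm:train} now gives $N<N_0$, contrary to the choice of $N$.
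\end{proof}

We can now prove the main result of this section.

\begin{theorem}[Transition without overshoot]\label{tm:trans}
Assume \eqref{KO}. Given $R_0,\delta,\eps,\tau_0>0$, there is a uniform $C$ with the following property. If $\|g\|_{H^1}\leq R_0$, $|k|\leq R_0$ and $x_*\in[\delta,L)$, there are $\tau\in(0,\tau_0]$ and a control with $\|v\|_{\mathcal V}\leq C$ such that the solution of \eqref{reg} satisfies
\begin{gather*}
\min\{g(x_*),k\}-\eps\leq y(t,x_*)\leq\max\{g(x_*),k\}+\eps\qquad\forall t\in[0,\tau],\\
|y(\tau,x)-k|\leq\eps\qquad\forall x\in[x_*,L].
\end{gather*}
\end{theorem}

\begin{proof}
It is enough to obtain the conclusion with $2\eps$ in place of $\eps$. After changing $k$ by at most $\eps$ and using the symmetry $y\mapsto-y$, we may therefore assume that $k\geq g(x_*)+\eps$. Put
\[
\eps_1=\eps/16,\qquad Y=S[\max\{g,k-\eps_1\}],\qquad Z=S[k-3\eps_1].
\]
Choose a uniform $\tau_1\leq\tau_0/2$ such that $S[g]$, $Y$ and $Z$ differ from their initial data by less than $\eps_1$ on $[0,\tau_1]$. Then
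\[
Y>k-2\eps_1>Z>k-\eps/4,\qquad Y(\cdot,x_*)<k .
\]
Let $M$ be given by the second part of Lemma \ref{lm:wave}, with $\Delta=\tau_1/3$ and a uniform $m\geq\|g\|_\infty+|k|+1$. Take $v=g(L)$ on $[0,\tau_1/3]$, $v=M$ on $[2\tau_1/3,\tau_1]$, and $v$ affine in between. By that lemma, there is a first time $t^*\in(\tau_1/3,\tau_1]$ at which $y(t^*,x_*)=k$. Since $y\geq S[g]$, we have $g(x_*)-\eps\leq y(t,x_*)\leq k$ up to that time.

At $(t^*,x_*)$ we have $y>Y$, whereas $y\leq Y$ at $t=\tau_1/3$ and on $x=0$. By Lemma \ref{lm:path}, a path in $\{y>Y\}$ joins a point $(s,L)$ to $(t^*,x_*)$. As $v$ is nondecreasing, $y>k-2\eps_1>Z$ both on this path and on $[s,t^*]\times\{L\}$. Comparison on the right of the path gives $y(t^*,\cdot)\geq k-\eps/4$ on $[x_*,L]$.

By \eqref{energy}, the $H^1$ norm of $y(t^*,\cdot)$ has a uniform bound. We conclude by applying Lemma \ref{lm:cancel} from the time $t^*$, with $\tau_0/2$ in place of $\tau_0$.
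\end{proof}

\section{Tracking controllability on moving target points}\label{sec:moving}

\subsection{One control and one target}

\begin{theorem}\label{tm:one}
Assume \textup{(H1)--(H3)}. Let $u_0\in L^\infty(0,L)$, with $y_0=\varphi(u_0)\in H^1(0,L)$ and $y_0(0)=0$, and let $h\in C^\alpha([0,T];(0,L))$ with $1/2<\alpha\leq1$. The following are equivalent:
\begin{enumerate}
\item System \eqref{sys1} is uniformly approximately controllable on $h$.
\item System \eqref{sys1} is approximately controllable in $L^2$ on $h$.
\item Condition \eqref{KO} holds.
\end{enumerate}
\end{theorem}

To track $w$, we apply Theorem \ref{tm:trans} at regular intervals, at a point slightly to the right of the target. Two barriers that move with the target prevent the errors from accumulating.

\begin{proof}
We already know that 1 implies 2.

\medskip
\textbf{Step 1. Necessity of \eqref{KO}.}
Suppose that the first integral in \eqref{KO} converges; the other case is symmetric. Then $F(s)/s^2\to\infty$ as $s\to\infty$. Since $F(s)\leq sf(s)$, there is $s_0\geq\|y_0\|_\infty+1$ such that $f(s)\geq\max\{2,\sqrt{2F(s)}\}$ for $s\geq s_0$. For small $\xi>0$, define $\Phi(\xi)$ by
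\[
\int_{\Phi(\xi)}^\infty\frac{ds}{\sqrt{2F(s)}}=\xi,
\qquad\mbox{so that}\qquad \Phi'=-\sqrt{2F(\Phi)},\quad\Phi''=f(\Phi).
\]
Choose $\vartheta>0$ with $\Phi(\vartheta L)\geq s_0$ and $4(\|a\|_\infty\vartheta^2+\|b\|_\infty\vartheta)\leq1$. The function $W(x)=\Phi(\vartheta x)+\Phi(\vartheta(L-x))$ tends to $+\infty$ at both ends, and $\mathcal LW\geq-f(W)/2\geq-f_n(W)$. By comparison for \eqref{reg} and Proposition \ref{prop:wp}, we have $y\leq W$ for all boundary controls. Thus $y(t,h(t))$ has an upper bound independent of the control, and 2 fails.

\medskip
\textbf{Step 2. Moving barriers.}
From now on we assume \eqref{KO} and prove 1. By density, we may take $w$ smooth, with $w(0)=y_0(h(0))$. Let $\eps\in(0,1]$, $\sigma=\eps/4$ and $R=\|y_0\|_\infty+\|w\|_\infty+1$. Choose $d>0$ such that
\begin{equation}\label{choiced}
d<h<L-d,\qquad |y_0(x)-w(0)|<\sigma/4\quad\mbox{for }|x-h(0)|\leq d .
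\end{equation}
For large $n$, $y_{0,n}$ satisfies the same inequality and $|y_{0,n}|\leq R$. We work with \eqref{reg} for such $n$.

For $r\in(0,d/4]$, mollifying $h$ at a scale proportional to $r^{1/\alpha}$ and adding $r/2$ gives a smooth $\tilde h$ with
\[
h\leq\tilde h\leq h+r,\qquad \lambda:=1+\|\tilde h'\|_\infty+\|w'\|_\infty\leq Cr^{1-1/\alpha}.
\]
Define $Q(s)=\lambda\big(\kappa_2-\kappa_1(\beta_n(s)+s)\big)$. We choose $\kappa_1$ and then $\kappa_2$, independently of $n$ and $r$, so that
\[
a_0\kappa_1\geq1+\|b\|_\infty+R\|c\|_\infty+\max_{[-R,R]}|f_n|,\qquad
\max\{1,2R/d\}\leq Q\leq2\kappa_2\lambda\ \mbox{ on }[-R,R].
\]
Since $\alpha>1/2$, we can fix $r$ so small that $6\kappa_2\lambda r\leq\sigma$.

For a parameter $\omega\in[\sigma,2\sigma]$ and $x\leq\tilde h(t)+2r$, define $Y^+_\omega(t,x)$ by
\[
\int_{w(t)+\omega}^{Y^+_\omega(t,x)}\frac{ds}{Q(s)}=\tilde h(t)+2r-x
\]
when this equation has a solution smaller than $R$, and put $Y_\omega^+=R$ otherwise. Where $Y=Y_\omega^+<R$, we have $Y_x=-Q(Y)$, $Y_{xx}=Q'(Y)Q(Y)$ and $|Y_t|\leq\lambda Q(Y)$. Therefore
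\[
\partial_t\beta_n(Y)+\mathcal LY+f_n(Y)\geq Q(Y)\big(a_0\kappa_1\lambda(\beta_n'(Y)+1)-\lambda\beta_n'(Y)-\|b\|_\infty\big)-R\|c\|_\infty-|f_n(Y)|\geq0 .
\]
As $R$ is a supersolution too, so is $Y_\omega^+$. The symmetry $y\mapsto-y$ gives subsolutions $Y_\omega^-\geq-R$. By the bounds on $Q$,
\begin{equation}\label{barr}
\begin{gathered}
\pm(Y^\pm_\omega-w)\geq\sigma\ \mbox{ for }x\leq\tilde h+2r,\qquad Y_\omega^\pm=\pm R\ \mbox{ for }x\leq h-d,\\
|Y_\omega^\pm-w|\leq3\sigma\ \mbox{ for }h\leq x\leq\tilde h+2r.
\end{gathered}
\end{equation}
In the last strip we also have, with a constant independent of $n$,
\begin{equation}\label{slack}
|\partial_tY_\omega^\pm|\leq C,\qquad\pm\partial_\omega Y_\omega^\pm\geq C^{-1}.
\end{equation}

\textbf{Step 3. Construction of the control.}
Let $\Delta$ be given by Lemma \ref{lm:local} for $(R,r,\sigma/4)$. Fix an integer $I$ with
\begin{equation}\label{grid}
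2T/I\leq\min\{\Delta,\ r/(2\lambda),\ \sigma/(2\lambda)\},
\end{equation}
and put $t_i=iT/I$ and $\omega_i=\sigma(1+i/I)$. We construct the control successively on each $[t_i,t_{i+1}]$, in such a way that at the time $t_i$
\begin{equation}\label{inv}
|y|\leq R\ \mbox{ on }[0,L],\qquad Y^-_{\omega_i}\leq y\leq Y^+_{\omega_i}\ \mbox{ on }[0,\tilde h+2r].
\end{equation}
For $i=0$, this follows from \eqref{choiced} and \eqref{barr}.

Assume \eqref{inv} at $t_i$. Put $x_*=\tilde h(t_i)+r$ and $k=w(t_i)$. By \eqref{grid}, $h(t)<x_*<\tilde h(t)+2r$ on $[t_i,t_{i+1}]$. By \eqref{slack}, there are uniform $\eps'\in(0,\sigma/4]$ and $\tau_0\in(0,T/I)$ such that
\[
\pm\big(Y^\pm_{\omega_{i+1}}(t,x_*)-Y^\pm_{\omega_i}(t_i,x_*)\big)\geq\eps'\qquad\forall t\in[t_i,t_i+\tau_0].
\]
We apply Theorem \ref{tm:trans} from the time $t_i$, with precision $\eps'$ and duration $\tau\leq\tau_0$. Both $k$ and $y(t_i,x_*)$ lie between the values $Y^\pm_{\omega_i}(t_i,x_*)$. Hence the inequalities
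\begin{equation}\label{sandwich}
Y^-_{\omega_{i+1}}\leq y\leq Y^+_{\omega_{i+1}}
\end{equation}
hold at $x=x_*$ during the transition. By comparison they hold on $[t_i,t_i+\tau]\times[0,x_*]$, a set that contains the target. At the time $t_i+\tau$ we have $|y-w(t_i)|\leq\sigma/4$ on $[x_*,L]$. By \eqref{barr} and \eqref{grid}, at that time \eqref{sandwich} holds on $[0,\tilde h+2r]$, and $|y|\leq R$ on $[0,L]$.

We then keep the control constant until $t_{i+1}$, which preserves $|y|\leq R$. Lemma \ref{lm:local} with $x_0=\tilde h(t_i)+2r$, together with \eqref{grid}, gives
\begin{equation}\label{edge}
|y(t,\tilde h(t)+2r)-w(t)|\leq\sigma\qquad\forall t\in[t_i+\tau,t_{i+1}].
\end{equation}
By \eqref{barr} and comparison, \eqref{sandwich} persists on $[0,\tilde h+2r]$ until $t_{i+1}$. This closes the induction.

\medskip
\textbf{Step 4. Passage to the limit.}
We have built controls $v_n$ for which, by \eqref{barr} and \eqref{sandwich}, $|y_n(t,h(t))-w(t)|\leq3\sigma$ on $[0,T]$. The number $I$ does not depend on $n$. At each step, a uniform $H^1$ bound on the state gives a uniform $\mathcal V$ bound on the control, by Theorem \ref{tm:trans}. This in turn gives a uniform $H^1$ bound on the next state, by \eqref{energy}. Thus $(v_n)$ is bounded in $\mathcal V$, and a subsequence converges uniformly to some $v\in\mathcal V$. By Proposition \ref{prop:wp}, the solution of \eqref{sys1} with this control satisfies $|y(t,h(t))-w(t)|\leq3\sigma<\eps$ on $[0,T]$.
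\end{proof}

\subsection{Two controls and two targets}

\begin{theorem}\label{tm:two}
Assume \textup{(H1)--(H3)}. Let $u_0\in L^\infty(0,L)$ with $\varphi(u_0)\in H^1(0,L)$, and let $h_1,h_2$ be target curves with $h_1<h_2$ on $[0,T]$. Then \eqref{sys2} is uniformly approximately controllable on $(h_1,h_2)$ if and only if it is approximately controllable in $L^2$ on $(h_1,h_2)$, and this happens if and only if \eqref{KO} holds.
\end{theorem}

\begin{proof}
The bound $y\leq W$ of the previous proof also holds with two controls, so \eqref{KO} is necessary.

For the sufficiency, take $R=\|y_0\|_\infty+\|w_1\|_\infty+\|w_2\|_\infty+1$, and choose $d<\min(h_2-h_1)$ so that \eqref{choiced} holds for both targets. We build the barriers of Step 2 for $(h_2,w_2)$ and their mirror images for $(h_1,w_1)$, with $h_1-r\leq\tilde h_1\leq h_1$ and common values of $r$ and $\lambda$. On the region
\[
\tilde h_1(t)-2r\leq x\leq\tilde h_2(t)+2r,
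\]
let $Y_\omega^+$ be the minimum of the two upper barriers, and $Y_\omega^-$ the maximum of the two lower ones. These are again a supersolution and a subsolution. By \eqref{barr}, they agree with the barriers of the second target for $x\geq h_2$, and with those of the first one for $x\leq h_1$.

We repeat Step 3 on this region. For even $i$ we make the transition to $w_2(t_i)$ on the right of $\tilde h_2(t_i)+r$, with $v_0$ held constant. For odd $i$ we make the mirror transition to $w_1(t_i)$ on the left of $\tilde h_1(t_i)-r$, with $v_L$ held constant.

The only new point is the boundary inequality on the inactive side. Consider an even step. During the transition $|y(t,x_*)|\leq R$, so $|y|\leq R$ on $[0,x_*]$ by the maximum principle. In particular, $|y|\leq R$ has held on the left of $h_1$ since the end of the previous transition. At the end of that transition, $y$ was within $\sigma/4$ of $w_1(t_{i-1})$ on the interval of radius $r$ centred at $\tilde h_1(t_{i-1})-2r$. For $i=0$, the corresponding fact at time $0$ follows from \eqref{choiced}. Since \eqref{grid} covers two steps, Lemma \ref{lm:local} gives
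\[
|y(t,\tilde h_1(t)-2r)-w_1(t)|\leq\sigma\qquad\forall t\in[t_i,t_{i+1}].
\]
This is the counterpart of \eqref{edge} that the two comparisons of Step 3 require. Odd steps are symmetric, and Step 4 is unchanged.
\end{proof}

\begin{remark}
As in the linear problem on fixed points \cite{ABM}, the number of targets cannot be increased, at least for the uniform norm. The maximum principle for \eqref{reg} passes to the limit. For \eqref{sys1} and $h_1<h_2$, it gives
\[
\|y(\cdot,h_1(\cdot))\|_\infty\leq\max\{\|y_0\|_\infty,\|y(\cdot,h_2(\cdot))\|_\infty\}.
\]
For \eqref{sys2} and $h_1<h_2<h_3$, it bounds the middle trace by the initial datum and the two outer traces.
\end{remark}

\section{Examples}\label{sec:ex}

In the following examples, the initial data and the target curves are as in Theorems \ref{tm:one} and \ref{tm:two}.

\paragraph{Example 1: linear equations.}
Let $\varphi(u)=u$ and $f=0$. The condition $c\geq0$ is then removed by the substitution $y=e^{\|c\|_\infty t}\tilde y$. We recover \cite[Theorems 4.1 and 4.2]{ABM}, with smooth coefficients and H\"older targets in place of analytic ones, and with uniform approximation of compatible continuous signals.

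\paragraph{Example 2: semilinear equations.}
Let $\varphi(u)=u$ and $f(s)=s\log^p(2+|s|)$, with $p\geq0$. At infinity, $\sqrt{F(s)}$ is comparable to $|s|\log^{p/2}|s|$, so tracking holds if and only if $p\leq2$. It also holds for $f(s)=s\log^2(2+|s|)\big(\log\log(3+|s|)\big)^2$. It fails for $f(s)=|s|^{q-1}s$ with $q>1$.

\paragraph{Example 3: porous media and phase changes.}
Condition \eqref{KO} holds when $f=0$. Tracking therefore holds for the signed porous medium equation $u_t=\partial_{xx}(|u|^{m-1}u)$, $m>1$, in any time and even from $u_0=0$, in spite of the finite speed of propagation. Since $\varphi^{-1}$ is continuous, $u$ itself can be tracked uniformly. Taking $\varphi(u)=(u-1)_+-(-u)_+$, we can track the temperature in the two-phase Stefan problem. The signal may cross the melting temperature, and the initial state may contain mushy regions.

\paragraph{Example 4: the growth condition on $\varphi$.}
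The linear growth in (H3) cannot be replaced by a smaller power. Let $\mathcal L=-\partial_{xx}$, $f=0$ and $0<m<1$. Take $\varphi(u)=u$ for $|u|\leq1$ and $\varphi(u)=|u|^{m-1}u$ otherwise. For large $t_0$, the classical separable solution
\[
U(t,x)=\left(\frac{2m(1+m)}{1-m}\,\frac{t+t_0}{(L-x)^2}\right)^{1/(1-m)}
\]
exceeds $\max\{1,\|u_0\|_\infty\}$ and is infinite at $x=L$. By comparison it bounds from above every solution of \eqref{sys1}, so tracking fails although \eqref{KO} holds.

\section{Open problems and possible extensions}\label{sec:op}

\begin{itemize}
\item \textbf{Cost of the controls.} We have not estimated the size of the control in terms of $\eps$, and repeated transitions are unlikely to be efficient. It would be interesting to relate the optimal cost to the rate of divergence in \eqref{KO}. For the linear heat equation, see \cite{BZ}.
\item \textbf{Source terms.} The monotonicity of $f$ is used to bound the solutions and to make narrow regions decay. In view of \cite{LW}, one may ask which signals can be tracked for $y_t=\partial_{xx}y+y^3$. The solution must then be kept from blowing up on the uncontrolled side of the target.
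\item \textbf{Slightly sublinear diffusion.} Between (H3) and Example 4 there are functions such as $\varphi(u)\sim u/\log^q|u|$, for which we have no criterion.
\item \textbf{Higher dimensions.} Our argument relies on the fact that a path separates the space-time rectangle. We do not know whether \eqref{KO} is sufficient for tracking on moving hypersurfaces.
\end{itemize}

\appendix
\section{Well-posedness and regularization}

\begin{proof}[Proof of Proposition \ref{prop:wp}]
The arguments are standard. We give them in order to show that the constants are uniform.

\medskip
\textbf{Step 1. The regularized equation.}
Comparison, and hence uniqueness, follows by testing the difference of the equations with a smooth approximation of the indicator of $\{y>\tilde y\}$ and applying Gronwall's lemma to $\int(\beta_n(y)-\beta_n(\tilde y))_+\,dx$. Comparison with constants bounds $|y|$ by the supremum norm of the data. For smooth compatible data, existence is then classical \cite[Chapters V and VI]{LSU}.

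Let $q$ be the function that is affine in $x$ and has the boundary values of $y$. We multiply \eqref{reg} by $y_t-q_t$ and use \eqref{struct}:
\[
C^{-1}\int_0^Ly_t^2\,dx+\frac12\frac d{dt}\int_0^Lay_x^2\,dx\leq C\Big(1+\int_0^Ly_x^2\,dx\Big)+\int_0^Lq_t\,\partial_t\beta_n(y)\,dx .
\]
The time integral of the last term is bounded after an integration by parts, because $\beta_n(y)$ is bounded and $q_t$ has bounded variation. Gronwall's lemma bounds $y$ in $H^1(t_0,T;L^2)\cap L^\infty(t_0,T;H^1)$. The inequality $\|z\|_\infty^2\leq C\|z\|_{L^2}\|z\|_{H^1}$ then gives \eqref{energy}. General data are treated by approximation. As $y$ is H\"older continuous, local Schauder estimates give the stated smoothness.

\medskip
\textbf{Step 2. Uniqueness for \eqref{sys1} and \eqref{sys2}.}
Given two solutions with the same data, let $\psi(t)\in H^2\cap H^1_0$ solve $-\psi_{xx}=u-\tilde u$. Testing with $\psi$, we get
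\[
\frac12\frac d{dt}\|\psi_x\|_{L^2}^2+\int_0^La(u-\tilde u)(y-\tilde y)\,dx\leq C\|y-\tilde y\|_{L^2}\|\psi_x\|_{L^2}.
\]
By (H2), $(u-\tilde u)(y-\tilde y)\geq C^{-1}(y-\tilde y)^2$. Gronwall's lemma gives $\psi=0$.

\medskip
\textbf{Step 3. The initial data.}
Let $g=y_{0,n}$ solve $\beta_n(g)-g''/n=u_0$, with the boundary values of $y_0$. The maximum principle bounds $g$ independently of $n$. We multiply by $g-y_0$ and use $|\varphi_n(u_0)-y_0|\leq1/n$:
\[
\int_0^L(\beta_n(g)-u_0)(g-\varphi_n(u_0))\,dx+\frac1n\int_0^Lg'(g'-y_0')\,dx\leq\frac Cn .
\]
The first integral is at least $C^{-1}\|g-\varphi_n(u_0)\|_{L^2}^2$. Hence $y_{0,n}$ is bounded in $H^1$ and converges to $y_0$ in $L^2$, and therefore uniformly. Also, $\beta_n(y_{0,n})\to u_0$ in $H^{-1}$.

\medskip
\textbf{Step 4. Convergence.}
By \eqref{energy}, along a subsequence, $y_n\to y$ uniformly and weakly in $L^2(0,T;H^1)$, and $u_n=\beta_n(y_n)\to u$ weakly-$*$ in $L^\infty$. Since $\varphi(u_n)\to y$ uniformly, monotonicity gives $(y-\varphi(s))(u-s)\geq0$ almost everywhere, for every rational $s$. As $\varphi$ is continuous, $y=\varphi(u)$. Passing to the limit in the weak formulation shows that $u$ is a solution, and uniqueness gives the convergence of the whole sequence.
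\end{proof}

\end{document}
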